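\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}
\title{The Curse of Coordination on Social Networks:\\ Sharp Distribution-Free Bounds for Bandwagon Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers imitate each other, the price that maximizes a monopolist's profit may also admit a low demand equilibrium, and may lie just below the price at which the high demand disappears. Gordon, Nadal, Phan and Semeshenko found this {\it curse of coordination} in a mean field model with a smooth unimodal willingness to pay, and observed the closeness of the two prices numerically. We prove a quantitative form of the curse for finite populations with arbitrary willingness to pay and symmetric nonnegative interactions. The sparsest cut of the network must be large enough compared with the dispersion of tastes and degrees, and the mean willingness to pay must lie in an explicit range. This covers regular expanders of bounded degree at strong coupling. Examples on weighted networks show that the range, and the bound on the distance between the two prices, are sharp up to terms of lower order. In the original unimodal model, with fixed mean, unit variance and social strength $j\to\infty$, the largest possible distance is asymptotic to $(3j/4)^{1/3}$.
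\end{abstract}

\section{Introduction}

The value of many goods grows with the number of people who use them. Fashions \cite{Leibenstein}, communication services \cite{Rohlfs} and restaurants \cite{Becker} are classical examples, and the same mechanism drives threshold models of collective behaviour \cite{Schelling}. A single price may then support both a small and a large demand. The seller chooses the price, but cannot choose between these outcomes.

Building on \cite{Nadal,Generic}, Gordon, Nadal, Phan and Semeshenko \cite{GNPS} studied the seller's problem in an infinite population where everybody influences everybody equally. They assumed that the idiosyncratic willingness to pay (IWP) has a smooth unimodal density obeying a regularity condition. They found that at strong coupling the optimal demand jumps as the mean IWP increases. Their main finding is the {\it curse of coordination}: over a wide domain, the optimal price also admits a low demand, and it is close to the critical price at which the high demand ends. The boundaries of that domain are given implicitly in terms of the density. The closeness is shown on numerical examples, without a bound.

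Other work has gone beyond uniform interactions. Hysteresis in the associated random field Ising model is solved on the Bethe lattice \cite{Dhar}. Morris \cite{Morris} and P\k{e}ski \cite{Peski} study binary coordination on general networks, with no seller. P\k{e}ski shows that on some lattices all equilibria have almost the same average behaviour, so the curse cannot be expected on every network. Optimal prices on networks have been characterized for divisible goods, under conditions that make the equilibrium unique \cite{Candogan,Bracale}. For binary choices with uniformly distributed valuations, they can be computed for the best and for the worst equilibrium \cite{Chen}. Without interactions, the profit that can be guaranteed from the mean and variance alone is known exactly \cite{Azar,Carrasco}. To our knowledge, no earlier result gives a distribution-free domain for the curse or a worst-case bound on the distance to collapse, even in the mean field.

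Here we obtain both, for finite populations with symmetric nonnegative interactions and with no assumption on the shape of the IWP distribution. The parameters are the mean IWP $h$, the mean social strength $j$, and a connectivity $g\le j$ given by the sparsest cut. They are measured in a unit fixed by the dispersion of IWPs and degrees. In an explicit domain of $(h,j,g)$, and with an explicit $\varepsilon\le1/2$, our main result (Theorem~\ref{th:curse}) states that:
\begin{itemize}
\item every optimal price targets at least a fraction $1-\varepsilon$ of the customers;
\item the same price admits an equilibrium with demand at most $\sqrt3/g$;
\item raising it by a factor larger than $1/(1-\varepsilon)$ leaves only equilibria with demand below $4/g^2$.
\end{itemize}
In the mean field $g=j$. For large $j$ the domain is then
\[
-j+(3j)^{1/3}+O(j^{-1/3})<h<\frac{j^3}{3}-\frac{2j^2}{\sqrt3}-j,
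\qquad\text{with}\quad \varepsilon\sim\Big(\frac{3}{(2j+h)^2}\Big)^{1/3}.
\]
Theorem~\ref{th:sharp} shows that, among weighted networks, the domain and the margin $\varepsilon$ are sharp up to explicit terms of lower order. We also show that $g/j=1/3$ is the threshold above which strong coupling forces a jump of the optimal demand (Theorem~\ref{th:jump}). For the unimodal model of \cite{GNPS}, we find the asymptotic worst-case distance to the critical price (Theorem~\ref{th:mf}).

The proofs compare the network with a mean field market. They use three known devices: following the weight of a cut as agents switch one at a time \cite{Morris}, the smallest-last ordering of a graph \cite{Matula}, and the Cantelli-type bound for conditional means \cite{Mallows}. Our extremal markets combine truncated equal-revenue curves, as in \cite{Carrasco}, with contagion along cycles, as in \cite{Ellison}.

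Section~\ref{sec:demand} treats the customers and Section~\ref{sec:supply} the seller. Section~\ref{sec:phase} combines the two into a phase diagram. Section~\ref{sec:disc} discusses introductory prices and the limits of the results, and Section~\ref{sec:concl} concludes. The constructions and the unimodal case are detailed in the Appendix.

\section{Customers on a social network}
\label{sec:demand}

\subsection{The Demand}

There are $N\ge2$ customers. Customer $i$ has an IWP $h_i\in\mathbb R$. IWPs and prices are counted net of a constant unit cost. The couplings satisfy $J_{il}=J_{li}\ge0$ and $J_{ii}=0$. We write $J(i,S)=\sum_{l\in S}J_{il}$, and $d_i=\sum_lJ_{il}$ for the degree. A set $S$ of buyers is an {\it equilibrium} at price $p$ if
\[
S=\{i:\ h_i+J(i,S)\ge p\},
\]
and its demand is $\eta=|S|/N$. The right-hand side increases with $S$. By Tarski's theorem there are a smallest and a largest equilibrium, with demands $\eta^-(p)\le\eta^+(p)$. The largest contains every {\it self-sustaining} set, that is, every $S$ with $h_i+J(i,S)\ge p$ for all $i\in S$.

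Let $h$ and $j$ be the population means of $h_i$ and $d_i$. We choose the monetary unit so that the population variances satisfy
\begin{equation}\label{eq:unit}
\operatorname{Var}(h_i+d_i/2)\le1,\qquad \operatorname{Var}(h_i+d_i)\le1 .
\end{equation}
If all degrees are equal, this says that the IWP has variance at most one.

Put $\cut(S)=\sum_{i\notin S}J(i,S)$. Throughout, $g>0$ is a number such that
\begin{equation}\label{eq:cut}
\cut(S)\ge g\,\frac{|S|\,(N-|S|)}{N-1}\qquad\text{for all }S .
\end{equation}
We call the largest such number the {\it connectivity}. Singletons show that $g\le j$, and the complete graph with equal weights has connectivity $j$. On a $d$-regular graph with weights $j/d$ and second largest adjacency eigenvalue $\lambda d$, the spectral bound on cuts \cite{Hoory} allows $g=j(1-\lambda)(1-1/N)$.

We also allow {\it mean field markets}, for which we set $g=j>0$. There the IWP is $h+X$, where $X$ has any law of mean zero and variance at most one. The equilibria are the fixed points of $\Phi_p(\eta)=\Pr(h+X+j\eta\ge p)$, the extreme ones being again $\eta^\pm(p)$. This is the model of \cite{GNPS} without the assumptions on the density. The word {\it market} refers to either setting.

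We shall use the notation $z_+=\max(z,0)$ and
\begin{equation}\label{eq:par}
m=h+\frac{j+g}{2},\qquad \delta=\frac{j-g}{2},\qquad k=m+g,\qquad L=(3k)^{1/3}.
\end{equation}
Note that $h+j=m+\delta$ and $h+\delta=m-g$.

\subsection{Comparison with the mean field}

In a mean field market, let $x(t)=\sup\{y:\Pr(X\ge y)\ge t\}$ for $0<t<1$. The inverse demand is
\begin{equation}\label{eq:q}
q(t)=h+jt+x(t)=m-g(1-t)+x(t).
\end{equation}
We have $q(t)\ge p$ if and only if $\Phi_p(t)\ge t$. Since $\eta^+=\max\{t:\Phi_p(t)\ge t\}$ and $\eta^-=\min\{t:\Phi_p(t)\le t\}$, it follows that
\begin{equation}\label{eq:mf}
\eta^+(q(t))\ge t,\qquad\text{and}\qquad q(t)\ge p\ \text{ for }t<\eta^-(p).
\end{equation}

On a network, an averaged version of (\ref{eq:q}) survives. Put $x_i=h_i+d_i/2-h-j/2$. For an enumeration $i_1,\dots,i_N$ of the customers, let
\[
S_n=\{i_1,\dots,i_n\},\qquad q_n=h_{i_n}+J(i_n,S_n),\qquad t_n=\frac{n-1}{N-1}.
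\]
Thus $q_n$ is what the $n$th customer will pay when exactly the preceding ones buy.

\begin{lemma}\label{lem:order}
For every enumeration and every nondecreasing real sequence $(\phi_n)$,
\[
\sum_{n=1}^N\phi_n\,\big[q_n-m+g(1-t_n)-x_{i_n}\big]\ge0 .
\]
\end{lemma}

\begin{proof}
The sum $q_1+\dots+q_n$ counts each link inside $S_n$ once, so it equals $\sum_{i\in S_n}(h_i+d_i/2)-\frac12\cut(S_n)$. Also $m-g(1-t)=h+j/2+g(t-\frac12)$. The first $n$ brackets therefore add up to
\[
\Xi_n=-\frac12\Big[\cut(S_n)-g\,\frac{n(N-n)}{N-1}\Big]\le0,
\]
and $\Xi_N=0$. Summation by parts turns the sum in the statement into $-\sum_{n<N}(\phi_{n+1}-\phi_n)\Xi_n\ge0$.
\end{proof}

The points $t_n$ let us pass to integrals with no finite size error. If $G$ is convex and nonincreasing on $[0,1]$, then (Appendix~\ref{app:quad})
\begin{equation}\label{eq:quad}
\frac1N\sum_{r=1}^nG(t_r)\ge\int_0^{n/N}G(t)\,dt\qquad(0\le n\le N).
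\end{equation}

\subsection{Bounds on the equilibria}

Let $V_+$ and $V_-$ be the population means of $(x_i)_+^2$ and $(-x_i)_+^2$. In the mean field, use $X$ in place of $x_i$. In both cases
\begin{equation}\label{eq:budget}
V_++V_-\le1 .
\end{equation}

\begin{lemma}\label{lem:demand}
In every market and at every price $p$,
\begin{equation}\label{eq:low}
\int_0^{\eta^-(p)}(p-m+g-gt)_+^2\,dt\le V_+ .
\end{equation}
Moreover, every equilibrium at $p$ with demand $\eta>0$ satisfies
\begin{equation}\label{eq:env}
p\le P(\eta)\equiv h+j-g(1-\eta)+c(\eta),\qquad c(\eta)\equiv\sqrt{(1-\eta)/\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Start with no buyer, and add willing customers one at a time until none is left. The final set is an equilibrium. By induction it lies in every equilibrium, so it has $n_0=N\eta^-(p)$ members. Complete this enumeration arbitrarily. Then $q_n\ge p$ for $n\le n_0$.

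Let $\psi_n=(p-m+g-gt_n)_+$ for $n\le n_0$, and $\psi_n=0$ otherwise. Lemma~\ref{lem:order} with $\phi=-\psi$ gives $\sum\psi_nx_{i_n}\ge\sum\psi_n^2$. By the Cauchy--Schwarz inequality, $\sum\psi_n^2\le NV_+$. Now (\ref{eq:quad}) gives (\ref{eq:low}).

If $S$ is an equilibrium with demand $\eta$, summing over its members gives
\[
N\eta p\le\sum_{i\in S}(h_i+d_i)-\cut(S).
\]
The cut is at least $Ng\eta(1-\eta)$. By Cauchy--Schwarz and (\ref{eq:unit}),
\[
\sum_{i\in S}(h_i+d_i-h-j)=\sum_i(\mathbf 1_{i\in S}-\eta)(h_i+d_i-h-j)\le N\sqrt{\eta(1-\eta)}.
\]
This proves (\ref{eq:env}).

In the mean field, (\ref{eq:q}) and (\ref{eq:mf}) give $x(t)\ge p-m+g-gt$ for $t<\eta^-(p)$, hence (\ref{eq:low}). Cantelli's inequality gives $x(t)\le c(t)$, hence $q(t)\le P(t)$ and (\ref{eq:env}).
\end{proof}

\section{The Supply: Profit of the Monopolist}
\label{sec:supply}

\subsection{The seller's program}

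As in \cite{GNPS}, the seller posts one price and counts on the largest equilibrium. The optimal profit per customer is
\[
\pi=\max_{p\ge0}\;p\,\eta^+(p).
\]
The maximum is attained, since $\eta^+$ is upper semicontinuous and $\eta^+(p)=O(p^{-2})$ by (\ref{eq:env}). When $\pi>0$, an {\it optimal price} $p^s$ is any maximizer, and $\eta^s=\eta^+(p^s)$ is its demand. Clearly $p^s\ge\pi$. When $\pi=0$ we put $\eta^s=0$.

\subsection{A lower bound on the profit}

\begin{lemma}\label{lem:profit}
In every market with $m>0$ we have $(m-\pi)_+^3\le3kV_-$. In particular, $\pi\ge m-L$.
\end{lemma}

\begin{proof}
Enumerate the customers backwards. Let $S_N$ be the whole population, let $i_n$ minimize $h_i+J(i,S_n)$ over $i\in S_n$, and put $S_{n-1}=S_n\setminus\{i_n\}$. Then $S_n$ is self-sustaining at the price $q_n$. Since $t_n\le n/N$ and $\pi\ge0$, we get $t_nq_n\le\pi$.

We may assume $A=m-\pi>0$. Let $\phi_n=(A-k(1-t_n))_+$, which is nondecreasing. If $\phi_n>0$, then $\pi<m-k(1-t_n)\le mt_n$, so
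\[
q_n\le\pi/t_n\le\pi+m(1-t_n),\qquad\text{and thus}\qquad m-g(1-t_n)-q_n\ge\phi_n .
\]
Lemma~\ref{lem:order} now gives $\sum\phi_n(-x_{i_n})\ge\sum\phi_n^2$, whence $\sum\phi_n^2\le NV_-$. The set of points $t_n$ is invariant under $t\mapsto1-t$, and $A<k$. So (\ref{eq:quad}) yields
\[
V_-\ge\int_0^1(A-ku)_+^2\,du=\frac{A^3}{3k}.
\]
In the mean field, $tq(t)\le\pi$ by (\ref{eq:mf}). The same computation gives $-x(t)\ge A-k(1-t)$ wherever the right-hand side is positive. We square and integrate.
\end{proof}

\section{The Distribution-Free Phase Diagram}
\label{sec:phase}

\subsection{The seller's dilemma}

In the model of \cite{GNPS}, a rise of the mean IWP can make the seller switch abruptly from few buyers to many. We first ask which networks force such a switch. Let $m_0$ be the positive root of $m_0^3=3(m_0+g)$.

\begin{theorem}\label{th:jump}
(a) In every market with $\pi>0$, every optimal demand satisfies
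\begin{equation}\label{eq:jump}
g(1-\eta^s)-c(\eta^s)\le\delta+m_0 .
\end{equation}
(b) Let $0<g\le j$. There is a sequence of finite markets with degrees $j$, connectivity $g$ and unit IWP variance that has the following property. For each $\tau$ with $\big(\frac{3g-j}{2g}\big)_+<\tau<1$, a common shift of all IWPs makes $\eta^s$ converge to $\tau$.
\end{theorem}

\begin{proof}
Suppose that (\ref{eq:jump}) fails. Then $1-\eta^s>m_0/g>m_0^{-2}$, and (\ref{eq:env}) gives $0<p^s<m-m_0$. As a function of $m$, the quantity $L$ is concave, with value $m_0$ and slope $m_0^{-2}$ at $m=m_0$. Hence Lemma~\ref{lem:profit} gives
\[
\pi\ge m-L\ge(m-m_0)(1-m_0^{-2})>p^s\eta^s,
\]
a contradiction. Part (b) is proved in Appendix~\ref{app:sharp}.
\end{proof}

Shift all IWPs so that $h$ runs from $-\infty$ to $+\infty$. By (\ref{eq:env}) and Lemma~\ref{lem:profit}, $\eta^s$ tends to $0$ at one end and to $1$ at the other. The condition (\ref{eq:jump}) does not involve $h$, so $\eta^s$ jumps over all the values that violate it.

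Take $g=\gamma j$ with $\gamma$ fixed. Then $m_0=O(j^{1/3})$. If $\gamma>1/3$, the excluded values fill any given compact subinterval of $(0,\frac{3\gamma-1}{2\gamma})$ once $j$ is large. By (b), no larger interval is excluded in general, and none at all if $\gamma\le1/3$.

\subsection{Pricing with coexisting equilibria}

\subsubsection{The curse of coordination}

To escape the curse, a market needs reluctant customers who pull the optimal price down, or eager ones who start a cascade at that price. Lemmas~\ref{lem:profit} and \ref{lem:demand} charge these two groups to $V_-$ and $V_+$. By (\ref{eq:budget}), the two charges add up to at most one. This leads to the boundary
\[
m_c=\frac{g^2(g-2\sqrt3)}{3}.
\]

\begin{theorem}\label{th:curse}
Consider any market with $0<m<m_c$.
\begin{enumerate}
\item[(i)] We have $\eta^-(p)\le\sqrt3/g$ for all $p\ge\pi$, and so at every optimal price.
\end{enumerate}
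Suppose in addition that $m>L+1/g$, and that $\varepsilon\in(0,\frac12]$ satisfies
\begin{equation}\label{eq:eps}
(1-\varepsilon)(h+j-g\varepsilon)+\sqrt{\varepsilon(1-\varepsilon)}\le m-L .
\end{equation}
Then $\pi>0$, and for every optimal price $p^s$:
\begin{enumerate}
\item[(ii)] $\eta^s\ge1-\varepsilon$;
\item[(iii)] $\eta^+(p)<4/g^2$ for all $p>p^s/(1-\varepsilon)$.
\end{enumerate}
\end{theorem}

The hypothesis $0<m<m_c$ forces $g>2\sqrt3$. So the bounds in (i) and (iii) are below $1/2$ and $1/3$ respectively. The value $\varepsilon=1/2$ satisfies (\ref{eq:eps}) exactly when $h+3g/2\ge2L+1$.

\begin{proof}
(i) The condition $m<m_c$ reads
\begin{equation}\label{eq:kc}
3k<g(g-\sqrt3)^2 .
\end{equation}
Equivalently, $k<K(\theta)\equiv g(1-\theta)^2/\theta^2$ at $\theta=\sqrt3/g$. Suppose that $\eta^-(p)>\sqrt3/g$ for some $p\ge\pi$. By continuity we can choose $\theta\in(\sqrt3/g,\eta^-(p))$ with $k\le K(\theta)$. Define
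\[
W(A)=\frac{A_+^3}{3K(\theta)}+\int_0^\theta(g-A-gt)_+^2\,dt .
\]
Lemmas~\ref{lem:demand} and \ref{lem:profit} give $W(m-\pi)\le V_-+V_+\le1$. But $W$ is convex, and at $A_0=g(1-\theta)$ its derivative is $A_0^2/K(\theta)-g\theta^2=0$. Its minimum is therefore
\[
W(A_0)=\frac{g^2\theta^2(1-\theta)}{3}+\frac{g^2\theta^3}{3}=\frac{g^2\theta^2}{3}>1,
\]
a contradiction.

For the other two parts, put $a=1-\varepsilon\ge1/2$. Condition (\ref{eq:eps}) and Lemma~\ref{lem:profit} give
\begin{equation}\label{eq:aP}
aP(a)\le m-L\le\pi ,
\end{equation}
and $\pi>0$ since $m>L$. As $h+j\ge m$, the left-hand side of (\ref{eq:eps}) is at least $m-k\varepsilon$. Also $L<g$ by (\ref{eq:kc}). Hence
\[
\varepsilon\ge L/k=3/L^2>3/g^2 .
\]
For $0<\eta<a$, the identity $c(\eta)^2-c(a)^2=(a-\eta)/(a\eta)$ gives
\begin{equation}\label{eq:E}
P(\eta)-P(a)=(a-\eta)\Big(\frac1{E(\eta)}-g\Big),
\end{equation}
where $E(\eta)=a\sqrt{\eta(1-\eta)}+\eta\sqrt{a(1-a)}$. If $1/2\le\eta<a$, then
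\begin{equation}\label{eq:E1}
E(\eta)\ge(a+\eta)\sqrt{a\varepsilon}\ge\sqrt{\varepsilon/2}>1/g .
\end{equation}
If $\eta<1/2$, then $\sqrt{\eta(1-\eta)}\ge\eta$. Since also $\sqrt{a(1-a)}\ge1-a$,
\begin{equation}\label{eq:E2}
E(\eta)\ge a\sqrt{\eta(1-\eta)}+(1-a)\eta\ge\tfrac12\big(\sqrt{\eta(1-\eta)}+\eta\big)\ge\tfrac12\sqrt\eta .
\end{equation}

(ii) Let $0<\eta<a$. By (\ref{eq:E}),
\[
\eta P(\eta)=\frac\eta a\,aP(a)+\Big(1-\frac\eta a\Big)T,\qquad T=a\eta\Big(\frac1{E(\eta)}-g\Big).
\]
If $\eta\ge1/2$, then $T<0$ by (\ref{eq:E1}). Otherwise $T\le a(2\sqrt\eta-g\eta)\le1/g$ by (\ref{eq:E2}). In both cases $T<m-L$, so $\eta P(\eta)<\pi$ by (\ref{eq:aP}). In view of (\ref{eq:env}), no equilibrium with demand $\eta$ earns $\pi$.

(iii) Let $p>p^s/a$, and suppose that $\eta=\eta^+(p)>0$. Since $p>\pi/a$ and $p\eta\le\pi$, we have $\eta<a$. By (\ref{eq:env}) and (\ref{eq:aP}), $P(\eta)\ge p>P(a)$. So $E(\eta)<1/g$ by (\ref{eq:E}). Now (\ref{eq:E1}) excludes $\eta\ge1/2$, and (\ref{eq:E2}) gives $\eta<4/g^2$.
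\end{proof}

\subsubsection{Expanders and the mean field}

Fix $h$ and $\gamma\in(0,1]$, take $g=\gamma j$, and let $j\to\infty$. Then $m$ is of order $j$, while $L=O(j^{1/3})$ and $m_c$ is of order $j^3$. Dividing (\ref{eq:eps}) by $j$, we see that all the hypotheses eventually hold for any fixed $\varepsilon$ with
\begin{equation}\label{eq:gamma}
\frac{1+\gamma-\sqrt{1+3\gamma^2}}{2\gamma}<\varepsilon\le\frac12 .
\end{equation}
This interval is never empty. The curse thus holds on every family of regular expanders, including those of degree three. The coupling needed depends only on $h$ and on the spectral gap. It does not depend on $N$, or on how the IWPs are placed on the graph.

When $g=j$, condition (\ref{eq:eps}) becomes $k\varepsilon-j\varepsilon^2-\sqrt{\varepsilon(1-\varepsilon)}\ge L$. Take
\begin{equation}\label{eq:epsmf}
\varepsilon=\frac3{L^2}+\frac{15}{L^4}\sim\Big(\frac3{(2j+h)^2}\Big)^{1/3}.
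\end{equation}
Then $k\varepsilon=L+5/L$, and $j\varepsilon^2+\sqrt\varepsilon\le(3+\sqrt3+o(1))/L$ as $L\to\infty$. So, for $j$ above an absolute constant, this $\varepsilon$ works throughout the range $L+1/j<h+j<m_c$. This is the range displayed in the Introduction.

For example, take $h=0$ and $g=j=100$, so that $\varepsilon=0.045$ satisfies (\ref{eq:eps}). Whatever the IWP distribution, the seller targets at least $95.5\%$ of the customers. At the same price, fewer than $1.8\%$ may buy. After a price rise of $5\%$, fewer than $0.04\%$ buy in any equilibrium.

\subsubsection{Sharpness of the boundaries}

\begin{theorem}\label{th:sharp}
Let $2\sqrt3<g\le j$ and $m>0$. For arbitrarily large $N$, the following markets exist with all degrees $j$, connectivity $g$, mean IWP $h$ and unit IWP variance.
\begin{enumerate}
\item[(a)] If $m\ge m_c+g$: a market with a unique optimal price, at which the only equilibrium is that everybody buys.
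\item[(b)] If $m\le L-3/L$: a market in which at most one customer buys at any price $p\ge0$.
\item[(c)] If $m>L-3/L$, $0<\varepsilon\le\frac12$ and
\[
(1-\varepsilon)(h+j-g\varepsilon)>m-L+3/L:
\]
a market in which every optimal demand is below $1-\varepsilon$; and a market in which $\eta^+(p)>1/3$ at a price $p$ exceeding $p^s/(1-\varepsilon)$ for every optimal $p^s$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The upper boundary $m_c\sim g^3/3$ is thus determined to within $g$, and the lower boundary to within $3/L+1/g$. Condition (\ref{eq:eps}) cannot be relaxed by more than $\sqrt\varepsilon+3/L$. In particular, the threshold in (\ref{eq:gamma}) and the leading term in (\ref{eq:epsmf}) are optimal.

\subsection{Distance to the critical price for unimodal distributions}

We return to the setting of \cite{GNPS}. Call a mean field market {\it unimodal} if $X$ has unit variance and a smooth positive density $f$ on $\mathbb R$ whose derivative vanishes at exactly one point. Then $q'(t)=j-1/f(x(t))$. For $j>j_B=1/\max f$, the inverse demand decreases, increases, and decreases again. Its local maximum $p_U=q(\eta_U)$ is the critical price, at which the high demand branch $\eta\ge\eta_U$ ends.

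\begin{theorem}\label{th:mf}
Consider unimodal markets with $j>j_B$.
\begin{enumerate}
\item[(a)] For all $h$ and all such $j$, an optimal price with $\eta^s\ge\eta_U$ satisfies
\[
0\le\frac{p_U-p^s}{p^s}\le\Big(\frac{12}{(j+p^s)^2}\Big)^{1/3}.
\]
\item[(b)] For fixed $h$ and $j\to\infty$, the supremum of $p_U-p^s$ over these markets and their optimal prices is $(1+o(1))(3j/4)^{1/3}$. This remains true if the distribution function $F$ must satisfy the regularity condition $(1/(1-F))''>0$ of \cite{GNPS}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mf}. Part (a) needs no strong coupling. It applies wherever the high demand branch is optimal in the phase diagram of \cite{GNPS}.

\section{Discussion: the cost of securing coordination}
\label{sec:disc}

One remedy considered in \cite{GNPS} is an introductory price, low enough to remove the low equilibrium. Our bounds show how deep the discount must be. If $\eta^-(p)\ge(3/g^2)^{1/3}$, then (\ref{eq:low}) forces $p\le m-g+(3g)^{1/3}$. For $m>L$, Lemma~\ref{lem:profit} then gives
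\[
p^s-p\ge g-L-(3g)^{1/3}.
\]
At fixed $h$ and $g/j$, and at strong coupling, the discount is therefore at least $(1-o(1))g$.

The results have limits. Theorem~\ref{th:curse} says nothing when $g\le2\sqrt3$, which includes large finite-dimensional lattices at fixed $j$. On irregular networks the spread of the degrees enters the unit (\ref{eq:unit}), so $g$ must be large compared with that spread. When $g/j$ stays away from one, the margin in (\ref{eq:gamma}) is a fixed fraction of the price. Our examples show that this is unavoidable on weighted networks, but a particular sparse graph may have a smaller margin. Likewise, for a particular distribution the curse may hold on a larger domain than ours.

\section{Conclusion}
\label{sec:concl}

The curse of coordination needs neither an infinite population, nor uniform interactions, nor a particular shape of the IWP distribution. For symmetric nonnegative interactions, two moments and the sparsest cut give a domain where it must occur, and a bound on the price rise that destroys the high demand. Both are sharp up to terms of lower order. The symmetry of the couplings is essential to Lemma~\ref{lem:order}, and directed influence would need another argument. The best margin for graphs of a given degree also remains to be found.

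\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Appendices}

\subsection{Sums and integrals}
\label{app:quad}

We prove (\ref{eq:quad}). The cases $n=0,1$ are immediate. For $n\ge2$, let $\bar G$ be the mean of $G$ on $[0,t_n]$. The trapezoidal rule overestimates the integral of a convex function. Applied with $n-1$ intervals and with one interval, it gives
\[
\sum_{r=1}^nG(t_r)-\frac{G(0)+G(t_n)}2\ge(n-1)\bar G,\qquad \frac{G(0)+G(t_n)}2\ge\bar G .
\]
So the sum is at least $n\bar G$. Since $t_n\le n/N$ and $G$ is nonincreasing, $\bar G$ is at least the mean of $G$ on $[0,n/N]$.

\subsection{Markets with a prescribed demand curve}
\label{app:build}

Fix $h$ and $0<g\le j$. Let $x$ and $w$ be continuous nonincreasing functions on $[0,1]$ with
\begin{equation}\label{eq:prof}
\int_0^1x=0,\qquad\int_0^1x^2<1,\qquad0\le w\le\delta .
\end{equation}
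We build markets whose inverse demand approaches
\[
Q(t)=m-g(1-t)+x(t)+w(t).
\]

Let $N=b^2$ with $b$ large, and split $1,\dots,N$ into $b$ blocks of $b$ consecutive customers. Give every pair the weight $g/(N-1)$. Arrange each block in a cycle, in its natural order, and add $\delta$ to the weight of each cycle edge. All degrees equal $g+2\delta=j$. The connectivity is exactly $g$, because a block gives equality in (\ref{eq:cut}).

Put $\beta_i=\delta$ if $i$ is first in its block, $\beta_i=w(t_i)-\delta$ if it is last, and $\beta_i=0$ otherwise. Set
\[
h_i=h+x(t_i)+\beta_i+\Lambda_N\mathbf 1_{i=1}+z_N .
\]
The $\beta_i$ are bounded and at most $2b$ of them are nonzero. So with $\Lambda_N=0$ the variance would tend to $\int x^2<1$. We can therefore choose $0<\Lambda_N=O(\sqrt N)$ to make the variance one, and then $z_N\to0$ to make the mean $h$. Neither choice depends on $h$. In the natural enumeration,
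\begin{equation}\label{eq:qn}
q_n=m-g(1-t_n)+x(t_n)+w(t_n)\mathbf 1_{b\mid n}+\Lambda_N\mathbf 1_{n=1}+z_N .
\end{equation}

\begin{lemma}\label{lem:build}
These markets have the following properties.
\begin{enumerate}
\item[(a)] $N\eta^+(p)$ is the largest $n$ with $q_n\ge p$, or $0$ if there is none. If $p\le\min_nq_n$, then $\eta^-(p)=1$.
\item[(b)] If $0<t<1$ and $p<Q(t)$, then $\eta^+(p)\ge t$ for large $N$.
\item[(c)] As $N\to\infty$, $\pi$ tends to $\max_{[0,1]}tQ(t)$. If this maximum is positive, every limit point of $\eta^s$ is a maximizer.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $n$ is the largest member of an equilibrium at $p$, then $p\le q_n$. Conversely, we show that $S=\{1,\dots,n\}$ is self-sustaining at $q_n$. This is trivial for $n=1$.

For $n\ge2$ and $i\in S$, the uniform links contribute $gt_n$ to $J(i,S)$, and $x(t_i)\ge x(t_n)$. Let $B_i$ be $\beta_i$ plus the contribution of the cycle. If the block of $i$ lies in $S$, then $B_i$ is $3\delta$, $2\delta$ or $\delta+w(t_i)$, so $B_i\ge\delta+w(t_n)$. Otherwise $b\nmid n$, and $B_i\ge\delta$ because $i$ is first in its block or has its predecessor in $S$. As $h+\delta=m-g$, both cases give $h_i+J(i,S)\ge q_n$.

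If $p\le\min q_n$, induction on $n$ shows that every equilibrium contains every customer.

(b) Let $n$ be the first multiple of $b$ with $n\ge tN$. Then $q_n\to Q(t)$, and (a) applies.

(c) By (a), $\pi=(\max_nnq_n/N)_+$, and $n=N\eta^s$ attains the maximum if $\pi>0$. Now $q_1/N\to0$. For $n\ge2$ we have $q_n\le Q(t_n)+z_N$, with equality at the multiples of $b$, whose points $t_n$ become dense. The claim follows from the continuity of $Q$.
\end{proof}

\subsection{Sharpness: Details}
\label{app:sharp}

\subsubsection{Proof of Theorem~\ref{th:jump}(b)}

Take $x(t)=\frac12-t$ and $w(t)=\min\{\delta,g(1-t)\}$. Then $Q(t)\le m+\frac12-t$, with equality for $t\ge1-\delta/g=(3g-j)/(2g)$. Choose $h$ so that $m+\frac12=2\tau$. Then $tQ(t)\le t(2\tau-t)$, with equality at $\tau$. So $\tau$ is the only maximizer of $tQ(t)$, and the maximum is $\tau^2>0$. Lemma~\ref{lem:build}(c) gives $\eta^s\to\tau$. \qed

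\subsubsection{Proof of Theorem~\ref{th:sharp}(a)}

For $0<B<\sqrt3$, put $A=g-B$ and $K=gA^2/B^2$. Then $A>B$ and $K>g$. Take $w=0$ and
\[
x(t)=(B-gt)_+-\big(A-K(1-t)\big)_+ .
\]
The two terms have disjoint supports, since $B/g+A/K=B/A<1$. Hence
\[
\int_0^1x=\frac{B^2}{2g}-\frac{A^2}{2K}=0,\qquad
\int_0^1x^2=\frac{B^3}{3g}+\frac{A^3}{3K}=\frac{B^2}3<1 .
\]
We have $Q(1)=m-A$, and
\[
Q(1-u)-Q(1)=(A-gu)_+-(A-Ku)_+\in[0,(K-g)u].
\]
As $B\uparrow\sqrt3$, $K-g$ tends to $m_c$, while $Q(1)$ tends to $m-g+\sqrt3>m_c$. Fix $B$ such that $K-g<Q(1)$.

For large $N$ we then have $q_N>K-g$. By (\ref{eq:qn}), $q_n\ge q_N$ for all $n$, and $q_n<q_N(2-t_n)$ for $2\le n<N$. Moreover $q_1/N\to0$, and
\[
\frac nN(2-t_n)=1-\frac{(N-n)(N-n-1)}{N(N-1)}\le1 .
\]
By Lemma~\ref{lem:build}(a), $q_N$ is the unique optimal price and $\eta^-(q_N)=1$. \qed

\subsubsection{Proof of Theorem~\ref{th:sharp}(b) and (c)}

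Since $k>2\sqrt3$, we have $L>2$. Put $p_0=(m-L+3/L)_+$ and $K=p_0+g$. Then
\[
0<m-p_0\le L-3/L,\qquad 3K\ge L^3-3L+9/L>(L-1/L)^3 .
\]
For $\zeta$ near zero, consider the decreasing function
\[
y(t)=p_0/t+\zeta-m+g(1-t),\qquad0<t\le1 .
\]
With $D=m-p_0-\zeta>0$, it satisfies $y(1)=-D$ and $y(1-u)\ge-D+Ku$. For $\mu\ge0$, let $x=\min(y,\mu)$, extended by continuity to $t=0$. Then $0\le\mu-x(1-u)\le(\mu+D-Ku)_+$, so
\begin{equation}\label{eq:mom}
\int_0^1x\ge\mu-\frac{(\mu+D)^2}{2K},\qquad
\int_0^1(\mu-x)^2\le\frac{(\mu+D)^3}{3K}.
\end{equation}
At $\zeta=0$ and $\mu=2/L$ we have $\mu+D\le L-1/L$, and therefore
\[
\frac{(\mu+D)^3}{3K}<1,\qquad\frac{(\mu+D)^2}{2K}<\frac3{2(L-1/L)}<\frac2L .
\]
These strict inequalities persist for small $|\zeta|$. Thus $\int x$ is positive at $\mu=2/L$. It is negative at $\mu=0$, because $y(1)<0$. Choose $\mu\in(0,2/L)$ with $\int x=0$. Then $\int x^2\le\int(\mu-x)^2<1$ by (\ref{eq:mom}), so $x$ satisfies (\ref{eq:prof}).

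In case (b), $p_0=0$. Take $w=0$ and $\zeta<0$, so that $Q\le\zeta$. For large $N$, $q_n<0$ for all $n\ge2$. By Lemma~\ref{lem:build}(a), at most one customer buys at a price $p\ge0$.

In case (c), $p_0>0$. Take $w=\min(y,\mu+\delta)-\min(y,\mu)$, which is nonincreasing with values in $[0,\delta]$. Then
\[
Q(t)=\min\{\,p_0/t+\zeta,\ h+j+\mu-g(1-t)\,\}.
\]
Let $a=1-\varepsilon$. By the hypothesis and continuity, there is $a'\in(1/3,a)$ with $a'(h+j-g(1-a'))>p_0$. For small $|\zeta|$ we thus have $tQ(t)\le p_0+\zeta t$, with equality at $t=a'$ and at $t=1$.

If $\zeta<0$ is small, the maximum of $tQ(t)$ is positive and all maximizers are at most $a'$. Lemma~\ref{lem:build}(c) gives $\eta^s<a$ for large $N$. This is the first market.

If $\zeta>0$, the only maximizer is $t=1$. Hence $\eta^s\to1$ and $p^s\to p_0+\zeta$. For small $\zeta$ we can fix a price $p$ with
\[
(p_0+\zeta)/a<p<p_0/a'+\zeta=Q(a').
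\]
For large $N$ we then have $p>p^s/a$, and $\eta^+(p)\ge a'>1/3$ by Lemma~\ref{lem:build}(b). This is the second market. \qed

\subsection{Unimodal distributions}
\label{app:mf}

\subsubsection{Proof of Theorem~\ref{th:mf}(a)}

Let $x_*$ be the mode of $f$. We have $x(\eta_U)<x_*$, so $q$ is concave and decreasing on $[\eta_U,1)$. Put $r=(p_U-p^s)/p^s\ge0$. Since $\eta^s$ maximizes $tq(t)$, we have $q'(\eta^s)=-p^s/\eta^s$. Concavity gives
\[
q(t)\le p^s(2-t/\eta^s)\le p^s(2-t)\qquad(\eta_U\le t<1).
\]
At $t=\eta_U$ this yields $\eta_U\le1-r$. For $1-r\le t<1$ it follows that
\[
x_*-x(t)\ge x(\eta_U)-x(t)=p_U-q(t)+j(t-\eta_U)\ge(p^s+j)(t-1+r).
\]
Squaring and integrating,
\[
(p^s+j)^2r^3/3\le\mathbb E(X-x_*)^2=1+x_*^2 .
\]
The mean and the mode of a unimodal law differ by at most $\sqrt3$ standard deviations \cite{Johnson}. So the right-hand side is at most $4$. \qed

\subsubsection{Proof of Theorem~\ref{th:mf}(b)}

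{\it Upper bound.} On $[\eta_U,1)$ we have $x'\le-j$. If $\eta_U<1/2$, this gives $1\ge\int_{1/2}^1x^2\ge j^2/96$. So $\eta^+(p_U)\ge\eta_U\ge1/2$ once $j\ge10$.

For large $j$, Theorem~\ref{th:curse}(iii) applies with the $\varepsilon$ of (\ref{eq:epsmf}), and shows that $p^s\ge(1-\varepsilon)p_U$. By (\ref{eq:env}), $p_U\le h+j+1$. Hence, uniformly in $f$,
\[
p_U-p^s\le\varepsilon(h+j+1)\sim(3j/4)^{1/3}.
\]

{\it Lower bound.} Let $j$ be large and put $K=k-2L$. Define $u_0\in(0,1)$ by $K^2(u_0^3/3-u_0^4/4)=1$. Then $u_0\sim(3/(4j^2))^{1/3}$ and $Ku_0\sim L$. Let $X_0$ have the quantile function
\[
x_0(1-u)=K\big[u_0^2/2-(u_0-u)_+\big].
\]
It has mean zero and variance one. Its law is uniform on an interval, apart from an atom at the upper end.

Let $q_0$ be the corresponding inverse demand, and $p_0=q_0(1)$. For large $j$,
\[
p_0=m-(1+o(1))L>m-2L=K-j>0 .
\]
Also $q_0(1-u)\le p_0+(K-j)u$, with equality for $u\le u_0$. Thus $tq_0(t)<p_0$ for $t<1$, and
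\begin{equation}\label{eq:gap}
q_0(1-u_0)-p_0=(K-j)u_0\sim(3j/4)^{1/3}.
\end{equation}

We now smooth this law, at fixed $j$. Let $X_\nu=\sqrt{1-\nu^2}\,X_0+\nu Z$, with $Z$ an independent standard Gaussian, and let $\varphi$ be the density of $\nu Z$. For some $y_1<y_2$ and $\alpha_1,\alpha_2>0$, the density of $X_\nu$ is
\[
f(z)=\alpha_1\varphi(z-y_2)+\alpha_2\int_{y_1}^{y_2}\varphi(z-y)\,dy .
\]
The ratio
\[
\frac{f'(z)}{\varphi(z-y_2)}=-\alpha_1\frac{z-y_2}{\nu^2}+\alpha_2\Big(\frac{\varphi(z-y_1)}{\varphi(z-y_2)}-1\Big)
\]
is strictly decreasing, so the market is unimodal.

The survival function of $X_0$ is log-concave, and convolution preserves log-concavity \cite{Prekopa}. For $X_\nu$ we can thus write $1/(1-F)=e^{\psi}$ with $\psi'>0$ and $\psi''\ge0$. The regularity condition follows.

Let $\nu\to0$. The inverse demand $q_\nu$ converges to $q_0$, uniformly on compact subsets of $(0,1)$. Near the ends we have $tq_\nu(t)\le tm+\sqrt t$ by Cantelli's inequality, and $q_\nu(t)\le q_\nu(1-u)+ju$ for $t\ge1-u$. It follows that $\pi\to p_0$ and $\eta^s\to1$, and so $p^s\to p_0$.

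For small $\nu$ we also have $q_\nu(1/2)<q_\nu(1-u_0)$. Hence $j>j_B$, and $1-u_0$ lies beyond the first decreasing branch of $q_\nu$. Therefore $p_U\ge q_\nu(1-u_0)$, and $\liminf_{\nu\to0}(p_U-p^s)$ is at least the quantity (\ref{eq:gap}). \qed

\end{document}
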